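\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Pigeonhole Proof of the Convergence Rate of Conic Algorithms\\ for Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) can be written as the minimization of a concave function over a convex set. Leplat, Nesterov, Gillis and Glineur proved that, on such problems, the Frank--Wolfe algorithm with step sizes bounded away from zero reaches a gap of order $1/i$ within $i$ iterations. In this paper, we prove their theorem in two sentences: the pigeonhole principle selects one step, and concavity is applied to that step alone. The ingredients are classical, and the simplification lies in how they are combined. The same argument gives a sharper constant, which we show to be optimal for every sequence of step sizes. It also applies to the two conic formulations of NMF without first making their feasible sets compact.
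\end{abstract}

\noindent\textbf{Keywords:} nonnegative matrix factorization, concave minimization, Frank--Wolfe gap.

\section{Introduction}

Given $V\in\mathbb{R}_+^{F\times N}$ and an integer $K$, nonnegative matrix factorization (NMF) asks for $W\in\mathbb{R}_+^{F\times K}$ and $H\in\mathbb{R}_+^{K\times N}$ with $WH$ close to $V$. Leplat, Nesterov, Gillis and Glineur~\cite{LNGG} turn this task into concave minimization over a convex set, and apply the Frank--Wolfe (FW) algorithm~\cite{FW}. Their main theorem~\cite[Theorem~4.1]{LNGG} bounds the smallest FW gap met in $i$ iterations by $\mathcal{O}(1/i)$, for any continuously differentiable concave function on a compact convex set. We look for the simplest proof of this bound.

\subsection{Earlier convergence proofs}

Mangasarian~\cite{Man} proved that successive linearization of a concave function terminates finitely on a polyhedron. For unit steps on a compact set, the $\mathcal{O}(1/i)$ bound predates~\cite{LNGG}: it is Theorem~1 of Journ\'ee, Nesterov, Richt\'arik and Sepulchre~\cite{JNRS}, stated there for convex maximization. Theirs is the closest work and the shortest earlier proof we know. The unit-step bound was proved again by Yurtsever and Sra~\cite[Lemma~2.1]{YS} and, for nonsmooth objectives, by Pokojovy, Jobe and Lacoste-Julien~\cite{PJL}. Related rates are known for smooth nonconvex objectives~\cite{LJ} and for the difference-of-convex algorithm~\cite{AKZ}.

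The proofs in~\cite{JNRS,LNGG,YS,PJL} follow one plan. They derive a descent inequality at every step, add these inequalities to bound a sum of gaps, and compare the smallest gap with that sum.

\subsection{Contribution and outline of the paper}

Sections~\ref{sec:form} and~\ref{sec:algo} recall the formulations and the algorithm. In Section~\ref{sec:conv}, we prove the theorem of~\cite{LNGG} with its original hypotheses and constant (Theorem~\ref{thm:main}). The proof selects a step from the objective values alone, so that it uses concavity once, estimates a single gap, and forms no sum of gaps. It relies only on Section~\ref{sec:algo}.

Two complements follow. Theorem~\ref{thm:sharp} gives the exact worst-case constant for arbitrary step sizes, which we have not found in the literature. Corollary~\ref{cor:nmf} gives the rate for NMF without the compactification of~\cite[Section~4.1]{LNGG}.

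\begin{remark}[Extent of the simplification]
Our proof is much shorter than the one in~\cite{LNGG}. The gain over~\cite{JNRS} is small, since that proof already takes a few lines and adapts easily to other step sizes. We use the same two facts, the tangent inequality and the lower bound on the objective, in the opposite order, and we do not claim a new mechanism. That some step must make little progress is also a standard observation; see, e.g.,~\cite[Corollary~3.3]{Niu}.
\end{remark}

\section{Conic formulations of NMF}\label{sec:form}

Both formulations of~\cite{LNGG} minimize a concave function $\Phi$ of $Z=(U,T)\in\mathbb{R}^{F\times K}\times\mathbb{R}^{K\times N}$ over a closed convex set $Q$. The exponential-cone formulation imposes $WH\le V$, with $W=e^U$ and $H=e^T$ entrywise:
\begin{equation}\label{eq:exp}
\Phi(Z)=-\log\sum_{f,k,n}e^{U_{fk}+T_{kn}},\qquad
Q=\Big\{Z:\ \sum_k e^{U_{fk}+T_{kn}}\le V_{fn}\ \text{ for all } f,n\Big\}.
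\end{equation}
This set is nonempty exactly when all entries of $V$ are positive. The second-order-cone formulation imposes $WH\ge V$, with $W=\sqrt U$ and $H=\sqrt T$ entrywise:
\begin{equation}\label{eq:soc}
\Phi(Z)=\sum_{f,k,n}\sqrt{U_{fk}T_{kn}},\qquad
Q=\Big\{Z\ge0:\ \sum_k\sqrt{U_{fk}T_{kn}}\ge V_{fn}\ \text{ for all } f,n\Big\}.
\end{equation}

\section{The Frank--Wolfe algorithm}\label{sec:algo}

Let $\Phi$ now be any concave function on a convex subset $Q$ of a Euclidean space. If $\Phi$ is differentiable at $Z\in Q$, it satisfies the tangent inequality
\begin{equation}\label{eq:tangent}
\langle\nabla\Phi(Z),Z-Y\rangle\le\Phi(Z)-\Phi(Y)\qquad\text{for all }Y\in Q.
\end{equation}
(Divide $\Phi(Z)-\Phi(Z+t(Y-Z))\le t\,(\Phi(Z)-\Phi(Y))$ by $t$ and let $t\downarrow0$.)

The FW algorithm starts from $Z^{(0)}\in Q$. Step $j=0,1,\dots$ picks a minimizer $S^{(j)}$ of $\langle\nabla\Phi(Z^{(j)}),\cdot\rangle$ over $Q$ and a step size $\tau^{(j)}\in(0,1]$, and sets
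\begin{equation}\label{eq:step}
Z^{(j+1)}=Z^{(j)}-\tau^{(j)}\big(Z^{(j)}-S^{(j)}\big)\in Q.
\end{equation}
This is Algorithm~2 of~\cite{LNGG}, with the steps numbered from $0$. The FW gap is
\begin{equation}\label{eq:gap}
\mu^{(j)}:=\max_{Z\in Q}\,\langle\nabla\Phi(Z^{(j)}),Z^{(j)}-Z\rangle
=\langle\nabla\Phi(Z^{(j)}),Z^{(j)}-S^{(j)}\rangle\ge0,
\end{equation}
and it vanishes exactly when $Z^{(j)}$ is stationary. We write
\[
\tilde\mu^{(i)}:=\min_{0\le j\le i}\mu^{(j)},\qquad
\Phi^*:=\inf_Q\Phi,\qquad
\Delta:=\Phi(Z^{(0)})-\Phi^*.
\]

\section{Convergence results}\label{sec:conv}

\begin{theorem}[{\cite[Theorem~4.1]{LNGG}}]\label{thm:main}
Let $\Phi$ be concave and continuously differentiable on a compact convex set $Q$, and let $0<\tilde\tau\le\tau^{(j)}\le1$ for all $j$. Then, for every $i\ge0$,
\[
\tilde\mu^{(i)}\le\frac1{\tilde\tau}\,\frac{\Phi(Z^{(0)})-\Phi^*}{i+1}.
\]
\end{theorem}

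\begin{proof}
Since $\Phi(Z^{(i+1)})\ge\Phi^*$, the steps $0,\dots,i$ cannot all lower $\Phi$ by more than $\Delta/(i+1)$. For a step $j\le i$ that does not,
\[
\tilde\tau\mu^{(j)}\le\tau^{(j)}\mu^{(j)}
\overset{\eqref{eq:step},\eqref{eq:gap}}{=}\langle\nabla\Phi(Z^{(j)}),Z^{(j)}-Z^{(j+1)}\rangle
\overset{\eqref{eq:tangent}}{\le}\Phi(Z^{(j)})-\Phi(Z^{(j+1)})
\le\frac{\Delta}{i+1}.\qedhere
\]
\end{proof}

\subsection{Arbitrary step sizes and the optimal constant}

Dividing $\Delta$ among the steps in proportion to their sizes improves the constant and removes the need for $\tilde\tau$. Let $s_i:=\tau^{(0)}+\dots+\tau^{(i-1)}$, with $s_0=0$.

\begin{theorem}\label{thm:sharp}
For $\Phi$ and $Q$ as in Theorem~\ref{thm:main}, any step sizes in $(0,1]$ and any $i\ge1$,
\[
\tilde\mu^{(i)}\le\frac{\Delta}{1+s_i}.
\]
For each $i$ and each prescribed sequence of step sizes, no factor smaller than $1/(1+s_i)$ is valid for all $\Phi$, $Q$ and $Z^{(0)}$.
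\end{theorem}

\begin{proof}
The gaps $\mu^{(0)},\dots,\mu^{(i)}$ do not depend on $\tau^{(i)}$, so we may take $\tau^{(i)}=1$. The sizes of the steps $0,\dots,i$ then add up to $1+s_i$. Hence some step $j\le i$ lowers $\Phi$ by at most $\tau^{(j)}\Delta/(1+s_i)$. As above, it lowers $\Phi$ by at least $\tau^{(j)}\mu^{(j)}$, which gives the bound. Optimality is proved in Appendix~\ref{app}.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:main}, we have $1+s_i\ge1+i\tilde\tau\ge(i+1)\tilde\tau$, so the improvement is strict when $\tilde\tau<1$ and $\Delta>0$. The classical rule $\tau^{(j)}=2/(j+2)$, which Theorem~\ref{thm:main} excludes, has a worst-case factor asymptotic to $1/(2\log i)$.

\subsection{Convergence for NMF without compactness}

The proof of Theorem~\ref{thm:main} needs compactness only to ensure that $\Phi^*$ is finite and that the points $S^{(j)}$ exist; compare~\cite{YS}, where the domain is only assumed closed and convex. For NMF, both properties can be checked directly.

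The objective of~\eqref{eq:soc} need not be differentiable at a point with a zero entry, so a convention is required there. In the spirit of~\cite[Appendix~B]{LNGG}, an entry that reaches zero is fixed at zero. The gradient, the subproblem \emph{and the gap} are then taken in the remaining variables. This convention has no effect while the iterates are positive.

\begin{corollary}\label{cor:nmf}
Run the FW algorithm with unit steps from $Z^{(0)}\in Q$ on~\eqref{eq:exp}, or on~\eqref{eq:soc} with the above convention. Then $\Delta$ is finite, every subproblem has a solution, and $\tilde\mu^{(i)}\le\Delta/(i+1)$ for all $i\ge0$.
\end{corollary}

\begin{proof}
For~\eqref{eq:exp}, the constraints give $\Phi^*\ge-\log\sum_{f,n}V_{fn}$. In the variables $x_{fkn}=U_{fk}+T_{kn}$, the subproblem maximizes a linear function with positive coefficients. The feasible $x$ form a closed subset of a linear subspace, and satisfy $x_{fkn}\le\log V_{fn}$. The superlevel sets of the subproblem are therefore compact, and the maximum is attained.

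For~\eqref{eq:soc}, the constraints give $\Phi^*\ge\sum_{f,n}V_{fn}$. The cost of a remaining variable $U_{fk}$ in the subproblem is $\sum_n\sqrt{T_{kn}}/(2\sqrt{U_{fk}})$, evaluated at the current iterate. It is positive unless row $k$ of $T$ is fixed at zero, in which case $U_{fk}$ plays no role and may keep its value. The same holds for $T_{kn}$ and column $k$ of $U$. The other variables have positive costs and range over a nonempty closed subset of the nonnegative orthant, so the minimum is attained.

In both cases, \eqref{eq:tangent} holds with $Z=Z^{(j)}$ and $Y=Z^{(j+1)}$; for~\eqref{eq:soc}, apply it to $\Phi$ as a function of the variables remaining at step $j$. The proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\section{Conclusion}

The convergence rate of~\cite{LNGG} follows from one tangent inequality, taken at a step that makes little progress. The same argument yields the optimal constant for all step sizes and covers the unbounded NMF formulations. The instances of Appendix~\ref{app} are not NMF problems, so they leave open whether~\eqref{eq:exp} and~\eqref{eq:soc} admit a faster rate.

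\appendix
\section{Worst-case instances}\label{app}

In this appendix, we prove the optimality claim of Theorem~\ref{thm:sharp}. We use a smoothed maximum of coordinates, a standard device for lower bounds; see, e.g.,~\cite{GN}.

Fix $i\ge1$, the step sizes, and $0<\varepsilon<\frac12\min_{j<i}\tau^{(j)}$. Put $c_0=0$ and $c_{k+1}=1+s_k$ for $0\le k\le i$. Define $v_0,\dots,v_{i+1}\in\mathbb{R}^{i+1}$, with coordinates indexed by $m=0,\dots,i$, by
\[
(v_k)_m=\begin{cases}
0&\text{if } m<k-1,\\
c_k-\varepsilon&\text{if } m=k-1,\\
c_k+\varepsilon^2&\text{if } m=k,\\
c_k&\text{if } m>k.
\end{cases}
\]
Let $Q$ be their convex hull. Set $Z^{(0)}=v_0$ and $Z^{(j+1)}=(1-\tau^{(j)})Z^{(j)}+\tau^{(j)}v_{j+1}$ for $j<i$. For $0\le j\le i$, we claim:
\begin{enumerate}
\item[(a)] $s_j<Z^{(j)}_j\le s_j+\varepsilon^2$, while $Z^{(j)}_m=s_j$ for $m>j$ and $Z^{(j)}_m<s_j$ for $m<j$;
\item[(b)] $(v_{j+1})_j>(v_k)_j$ for all $k\ne j+1$.
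\end{enumerate}

Claim (a) holds for $Z^{(0)}=(\varepsilon^2,0,\dots,0)$. Assume it for some $j<i$, and note that $(1-\tau^{(j)})s_j+\tau^{(j)}c_{j+1}=s_{j+1}$. Coordinate $m$ of $Z^{(j+1)}$ thus equals $s_{j+1}$ if $m>j+1$, and $s_{j+1}+\tau^{(j)}\varepsilon^2$ if $m=j+1$. If $m\le j$, then $Z^{(j)}_m\le s_j+\varepsilon^2$ and $(v_{j+1})_m\le c_{j+1}-\varepsilon$, so
\[
Z^{(j+1)}_m\le s_{j+1}+\varepsilon^2-\tau^{(j)}\varepsilon<s_{j+1}.
\]
For (b), every $k\ne j+1$ satisfies $(v_k)_j\le c_j+\varepsilon^2<c_{j+1}-\varepsilon$, because $c_{j+1}-c_j>2\varepsilon$.

Now consider the smooth concave function
\[
\Phi_\beta(Z)=-\frac1\beta\log\sum_{m=0}^i e^{\beta Z_m},\qquad\beta>0.
\]
As $\beta\to\infty$, it converges uniformly to $-\max_m Z_m$. By (a), $\nabla\Phi_\beta(Z^{(j)})\to-e_j$, where $e_j$ is the $j$th unit vector. By (b), for all large $\beta$ and all $j\le i$, the point $v_{j+1}$ is the unique minimizer of $\langle\nabla\Phi_\beta(Z^{(j)}),\cdot\rangle$ over $Q$. Hence $Z^{(0)},\dots,Z^{(i)}$ are the FW iterates for $\Phi_\beta$, and
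\[
\lim_{\beta\to\infty}\mu^{(j)}=c_{j+1}-\varepsilon-Z^{(j)}_j\ge1-\varepsilon-\varepsilon^2,
\qquad
\lim_{\beta\to\infty}\Delta=1+s_i-\varepsilon-\varepsilon^2.
\]
Taking $\varepsilon$ small and then $\beta$ large brings $\tilde\mu^{(i)}/\Delta$ arbitrarily close to $1/(1+s_i)$. \qed

\end{document}
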